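# Worst-case Order of Convergence of the Beale–Powell Restart Algorithm with Exact Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method, restarted along the negative gradient every $n$ steps, converges $n$-step quadratically. We show that the Beale–Powell algorithm, which restarts by a three-term recurrence, loses this property when $n\ge4$. For exact line searches and strongly convex functions of $n\ge7$ variables with Lipschitz Hessian, its worst-case R-order is exactly $\big((1+\sqrt3)/2\big)^{1/(n-2)}$. This order is attained on a $C^\infty$ function. If Powell's orthogonality test is omitted, the worst-case order is exactly $\big((1+\sqrt5)/2\big)^{1/(n-1)}$ for every $n\ge2$. A changed test and one more gradient per restart give order at least $2^{1/(n-1)}$.

**Key words:** three-term conjugate gradient method, Beale–Powell algorithm, restart, order of convergence.

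**AMS classification:** 65K05, 90C30.

## 1. Introduction

We are concerned with the problem

$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1.1}$$

and with iterations

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

in which $\alpha_k$ minimizes $f$ along $d_k$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The three-term method of Beale [1] takes

$$d_k=-g_k+\beta_kd_{k-1}+\gamma_kd_t,\qquad 
\beta_k=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad 
\gamma_k=\frac{g_k^Ty_t}{d_t^Ty_t}, \tag{1.3}$$

except that $\gamma_k=0$ when $k=t+1$. Initially $d_1=-g_1$ and $t=1$. A restart at iteration $k$ sets $t=k-1$ before $d_k$ is fixed. Powell [13] restarts whenever one of the following holds:

- **(R1)** $k-t\ge n$;
- **(R2)** the direction (1.3) violates $-1.2\|g_k\|^2\le g_k^Td_k\le-0.8\|g_k\|^2$;
- **(R3)** $|g_{k-1}^Tg_k|\ge0.2\|g_k\|^2$.

This is the *Beale–Powell algorithm*. By *Beale's algorithm* we mean the version with (R1) and (R2) only.

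The global behaviour of three-term methods has been studied by Deng and Li [7] and by Dai and Yuan [4]. In [5], Dai and Yuan showed that the Beale–Powell algorithm can fail on nonconvex functions, and gave a convergent modification. The purpose of restarting, however, is speed. Without restarts the two-term method may converge only linearly [3, 12]. With restarts along $-g_k$ every $n$ steps, Cohen [2] proved that

$$\|x_{k+n}-x^*\|=O(\|x_k-x^*\|^2),\qquad k=1,\ n+1,\ 2n+1,\dots. \tag{1.4}$$

Hence the R-order [11],

$$\operatorname{ord}\{x_k\}=\liminf_{k\to\infty}\big|\log\|x_k-x^*\|\big|^{1/k},$$

is at least $2^{1/n}$. Beale's restart keeps curvature information that such a restart discards, and one might expect it to be at least as fast. We know of no earlier determination of its order.

Put

$$\varphi=\frac{1+\sqrt5}{2}=1.618\ldots,\qquad \psi=\frac{1+\sqrt3}{2}=1.366\ldots.$$

We prove that the smallest R-order, over all starting points and all strongly convex functions with bounded, Lipschitz continuous Hessian, is as follows.

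| Algorithm | Dimension | Worst-case R-order |
|---|---|---|
| Beale | $n\ge2$ | $\varphi^{1/(n-1)}$ |
| Beale–Powell | $n=2,3$ | $\varphi^{1/(n-1)}$ |
| Beale–Powell | $n=4,5,6$ | between $\psi^{1/(n-2)}$ and $\varphi^{1/(n-1)}$ |
| Beale–Powell | $n\ge7$ | $\psi^{1/(n-2)}$ |

These orders exceed $2^{1/n}$ for $n\le3$ and are smaller for all $n\ge4$.

The loss has two causes. The vector $y_t$ is only as accurate as the iterates of the *previous* cycle, and this produces $\varphi$. Moreover, (R3) can end a cycle one step early, when only the square root of its error reduction has been obtained, and this produces $\psi$. The main difficulty is to show that the second event can occur in every cycle. Section 3 proves the guaranteed orders and removes both causes. Section 4 constructs the examples.

## 2. Preliminaries

We consider only runs with $g_k\ne0$ for all $k$.

**Assumption 2.1** *The function $f$ is twice differentiable, $\nabla^2f$ is Lipschitz continuous, and $\mu I\preceq\nabla^2f\preceq LI$ on $\mathbb R^n$ for some $L\ge\mu>0$.*

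Let $x^*$ be the minimizer and $A=\nabla^2f(x^*)$. Constants denoted by $C$, or implied by $O(\cdot)$ and $\asymp$, do not depend on the iteration.

**Lemma 2.2** *Under Assumption 2.1, both algorithms satisfy $x_k\to x^*$ and*

$$0.8\|g_k\|\le\|d_k\|\le C\|g_k\|,\qquad \|g_j\|\le C\|g_k\|\quad(j\ge k). \tag{2.1}$$

**Proof** Since $s_j^Ty_j\ge\mu\|s_j\|^2$ and $\|y_j\|\le L\|s_j\|$,

$$\|\beta_kd_{k-1}\|\le (L/\mu)\|g_k\|,\qquad\|\gamma_kd_t\|\le(L/\mu)\|g_k\|. \tag{2.2}$$

After a restart $g_k^Td_k=-\|g_k\|^2$, so by (R2) we always have $g_k^Td_k\le-0.8\|g_k\|^2$. This gives the bounds on $d_k$. It also gives $f(x_k)-f(x_{k+1})\ge\|g_k\|^2/C$, so $g_k\to0$. Finally, $\|g_k\|^2\asymp\|x_k-x^*\|^2\asymp f(x_k)-f(x^*)$, and the last quantity decreases. □

The next lemma is Beale's termination theorem, written in the form used for deflated conjugate gradients [10].

**Lemma 2.3** *Let $f$ be quadratic with Hessian $A\succ0$. Let $d$ be a multiple of $d_t$ with $d^TAd=1$, and put $y=Ad$ and $\hat A=A-yy^T$. If no further restart is made, then $g_{t+1},g_{t+2},\dots$ and the steplengths are those of the linear conjugate gradient method for $\hat A$ on $d^\perp$. If that method has directions $p_k$, then $d_k=(I-dy^T)p_k$.*

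*In particular, $d^TAd_k=0$ for $k>t$. The gradients are orthogonal to $d$ and to each other, and they vanish by the index $t+n$.*

**Proof** Let $\Pi=I-dy^T$. Then $A\Pi=\Pi^TA\Pi=\hat A$. This matrix annihilates $d$ and is positive definite on $d^\perp$. Formula (1.3) reads $d_{t+1}=-\Pi g_{t+1}$ and $d_k=-\Pi g_k+\beta_kd_{k-1}$. Since $g_{t+1}\perp d$, induction gives $g_k\perp d$ and $d_k=\Pi p_k$, where $p_k=-g_k+\beta_kp_{k-1}$ and

$$\beta_k=\frac{g_k^T\hat Ap_{k-1}}{p_{k-1}^T\hat Ap_{k-1}},\qquad 
\alpha_k=-\frac{g_k^Tp_k}{p_k^T\hat Ap_k},\qquad g_{k+1}=g_k+\alpha_k\hat Ap_k.\qquad\square$$

We also use the following case of Tychonoff's fixed point theorem [15].

**Lemma 2.4** *Let $X$ be a countable product of nonempty compact convex subsets of Euclidean spaces. A map $X\to X$ has a fixed point if each of its components is a continuous function of finitely many coordinates.*

## 3. Order of convergence of the method (1.3)

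We first compare one cycle with a cycle on a quadratic function, as Cohen [2] did for the two-term method.

**Lemma 3.1** *Let Assumption 2.1 hold. Suppose that the restart index $t$ is replaced at iteration $k$, so that $t+2\le k\le t+n$. Put $\omega=\|g_t\|$. If (R1) or (R2) holds, then*

$$\|g_k\|\le C\omega\|g_{t+1}\|. \tag{3.1}$$

*If (R3) holds, then*

$$\|g_k\|\le C\omega^{1/2}\|g_{t+1}\|. \tag{3.2}$$

**Proof** For $d\ne0$ define

$$P_1(d)=I-\frac{Add^T}{d^TAd},\qquad P_2(d)=\frac{dd^TA}{d^TAd},$$

and let $P_1(0)=P_2(0)=0$. These matrices are bounded, homogeneous of degree zero and smooth on the unit sphere. Hence

$$\|P_i(d)-P_i(\hat d)\|\le C\|d-\hat d\|/\|d\|\qquad\text{for all }d\ne0\text{ and all }\hat d. \tag{3.3}$$

For $j\ge t$, the mean Hessian on $[x_j,x_{j+1}]$ is $A+O(\omega)$ by (2.1). So within the cycle

$$g_{j+1}=P_1(d_j)g_j+O(\omega\|g_j\|),\qquad 
d_j=-g_j+P_2(d_{j-1})g_j+P_2(d_t)g_j+O(\omega\|g_j\|),$$

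with only one $P_2$ term when $j=t+1$. Let $\hat g_j,\hat d_j$ obey these recurrences without the error terms, with $\hat d_t=d_t$ and $\hat g_{t+1}=g_{t+1}$. This is the process of Lemma 2.3, continued by zeros after termination.

By (2.1), $\|g_j\|$ and $\|g_{j+1}\|$ are at most $C\|d_j\|$. Thus (3.3) shows that each step multiplies the largest difference between the two processes by at most a constant, and adds $O(\omega\|g_{t+1}\|)$. There are fewer than $n$ steps, so

$$\|g_j-\hat g_j\|\le\varepsilon:=C\omega\|g_{t+1}\|,\qquad t+1\le j\le k. \tag{3.4}$$

Under (R1) we have $\hat g_k=0$, which gives (3.1). Under (R2), we use (2.2) and $\hat g_k\perp d_t$ to get

$$0.2\|g_k\|^2<|\gamma_kg_k^Td_t|\le C\varepsilon\|g_k\|,$$

which again gives (3.1). Finally, $\hat g_k\perp\hat g_{k-1}$ implies $|g_k^Tg_{k-1}|\le\varepsilon(\|g_{k-1}\|+\|g_k\|+\varepsilon)$. Therefore

$$\|g_k\|\le\varepsilon\qquad\text{or}\qquad|g_k^Tg_{k-1}|\le C\varepsilon\|g_{k-1}\|. \tag{3.5}$$

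Under (R3), each alternative gives (3.2). □

For a complete cycle, (3.1) implies $\|g_{t+n}\|=O(\|g_t\|^2)$. Unlike (1.4), this estimate cannot be iterated, because the next restart index is $t+n-1$.

**Theorem 3.2** *Let Assumption 2.1 hold. Beale's algorithm has R-order at least $\varphi^{1/(n-1)}$. The Beale–Powell algorithm has R-order at least $\varphi^{1/(n-1)}$ if $n\le3$, and at least $\psi^{1/(n-2)}$ if $n\ge4$.*

**Proof** Let $t(1)<t(2)<\cdots$ be the restart indices. Put $\ell_p=t(p+1)-t(p)\le n-1$ and $G_p=\|g_{t(p)+1}\|$. Let $a_p=1/2$ if (R3) is in use and $\ell_p\le n-2$, and let $a_p=1$ otherwise. Since $\|g_{t(p)}\|\le CG_{p-1}$, Lemma 3.1 gives

$$G_{p+1}\le C_1G_pG_{p-1}^{a_p}$$

for some $C_1\ge1$. Hence $v_p=-\log(C_1^2G_p)$ satisfies $v_{p+1}\ge v_p+a_pv_{p-1}$, and $v_p\to\infty$. From some index on, therefore, $v_p\ge u_p$, where

$$u_{p+1}=u_p+a_pu_{p-1}$$

and the first two terms equal 1. The ratios $r_p=u_p/u_{p-1}$ obey $r_{p+1}=1+a_p/r_p$. From $r_p\ge1$ we obtain in turn $r_{p+1}\le2$, $r_{p+2}\ge5/4$ and $r_{p+3}\le9/5$.

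Let $\varrho$ be the claimed order. It suffices to find $V_p\asymp u_p$ with $V_{p+1}\ge\varrho^{\ell_p}V_p$ for large $p$. Indeed, then $v_p\ge\varrho^{t(p)}/C$, and (2.1) covers the intermediate iterates.

For Beale's algorithm, or for $n\le3$, take $V_p=u_p+(\varphi-1)u_{p-1}$. If $a_p=1$, then $V_{p+1}=\varphi V_p$. Otherwise $n=3$ and $\ell_p=1$, and

$$V_{p+1}=\varphi V_p-\tfrac12u_{p-1}\ge\Big(\varphi-\frac1{2\varphi}\Big)V_p>\varphi^{1/2}V_p.$$

In the remaining case take $V_p=u_p+(\psi-1)u_{p-1}$, and note that $\psi(\psi-1)=1/2$. If $\ell_p\le n-2$, then $V_{p+1}=\psi V_p$. If $\ell_p=n-1$, then $r_p\le 9/5$ gives

$$V_{p+1}=\psi V_p+\tfrac12u_{p-1}\ge\Big(\psi+\frac1{2(\psi+0.8)}\Big)V_p>1.5968\,V_p>\psi^{3/2}V_p.$$

This is enough, because $(n-1)/(n-2)\le3/2$. □

Lemma 3.1 also shows how to improve the algorithm. First, replace (R3) by the angle test

$$|g_{k-1}^Tg_k|\ge0.2\|g_{k-1}\|\|g_k\|. \tag{3.6}$$

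Second, replace $y_t$ in $\beta_{t+1}$ and in every $\gamma_k$ by

$$\tilde y_t=g_{t+1}-\nabla f(x_{t+1}-hs_t),\qquad h=\min\{1,\|g_{t+1}\|/\|g_t\|\}. \tag{3.7}$$

This measures curvature at the new point, in the spirit of Daniel [6]. Neither change affects the run on a quadratic function.

**Theorem 3.3** *Under Assumption 2.1, the Beale–Powell algorithm modified by (3.6) and (3.7) satisfies*

$$\|g_{t(p+1)+1}\|\le C\|g_{t(p)+1}\|^2.$$

*Its R-order is at least $2^{1/(n-1)}$.*

**Proof** The proof of Lemma 2.2 is unchanged. Since $\|hs_t\|\le C\|g_{t+1}\|$, every mean Hessian used in a cycle is now $A+O(\|g_{t+1}\|)$. So (3.4) and (3.5) hold with $\omega=\|g_{t+1}\|$. As before, (R1) and (R2) imply $\|g_k\|\le C\varepsilon$. By (3.5), so does (3.6). Each cycle has at most $n-1$ steps. □

## 4. Sharpness of the orders

The following two theorems, with Theorem 3.2, establish the table in Section 1.

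**Theorem 4.1** *Let $n\ge7$. There are a $C^\infty$ function satisfying Assumption 2.1, equal to a cubic polynomial near $x^*$, and a starting point for which the Beale–Powell algorithm has R-order exactly $\psi^{1/(n-2)}$. Moreover,*

$$\lim_{k\to\infty}\frac{\|x_{k+n}-x^*\|}{\|x_k-x^*\|^2}=\infty. \tag{4.1}$$

**Theorem 4.2** *Let $n\ge2$. There are a $C^3$ function satisfying Assumption 2.1 and a starting point for which both algorithms have R-order exactly $\varphi^{1/(n-1)}$.*

We first find a limiting cycle that reproduces itself up to an orthogonal transformation, and then a true run that approaches it. Self-reproducing configurations are a familiar source of counterexamples; see Powell [14]. For recent examples on the order of the BFGS method, see [9, 16].

Given $A\succ0$, a *state* is a pair $z=(y,g)$ with

$$y^TA^{-1}y=1,\qquad\|g\|=1,\qquad g^TA^{-1}y=0.$$

The states form a smooth manifold. A state determines a restart direction $d=A^{-1}y$ and the matrix $\hat A=A-yy^T$. Let $q_1,q_2,\dots$ be obtained by orthonormalizing $g,\hat Ag,\dots$.

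Our cycles will have $\ell=n-1-\nu$ steps, with $\nu=1$ for Theorem 4.1 and $\nu=0$ for Theorem 4.2.

**Lemma 4.3** *Let $\nu=0$ and $n\ge2$, or $\nu=1$ and $n\ge7$. There are a matrix $A\succ0$, an orthogonal matrix $U$ commuting with $A$, and a state $z^*=(y,g)$ with the following properties.*

1. *The vectors $g,\dots,\hat A^{\ell-1}g$ are a basis of an invariant subspace of $\hat A$, and $Uy$ is parallel to $q_\ell$.*
2. *If $\nu=0$, then $Ug$ is parallel to $y$. If $\nu=1$, then $Ug\perp d,q_1,\dots,q_\ell$ and $y^TUg\ne0$.*
3. *If $n\ge3$, then $y^Tq_\ell\ne0$. If $n=2$, then $A$ is a multiple of $I$.*

**Proof** Put $r=\lceil n/2\rceil$ and $m=r-1-\nu$. Let $\delta>0$ be small and $a=1-\delta$. Define

$$M(\lambda)=\prod_{j=1}^m(\lambda-j),\qquad 
E(\lambda)=\begin{cases}1,&n\text{ even},\\ \lambda-a,&n\text{ odd}.\end{cases}$$

Let $H_0$ be the polynomial of degree less than $m$ with

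$$H_0(j)=(-1)^j\sqrt{E(j)/j},\qquad j=1,\dots,m,$$

and let $H_0=0$ if $m=0$, that is, if $n=2$. Its coefficients stay bounded as $\delta\to0$. If $m\ge1$, the sign changes show that its degree is exactly $m-1$.

Put $\kappa=\delta$ for even $n$, and $\kappa=M(a)^2/H_0(a)^2$ for odd $n$. In the odd case $H_0(a)=-\sqrt\delta+O(\delta)$, so $\kappa\asymp\delta$ in both cases. Set

$$H=\sqrt\kappa\,H_0,\qquad F=\lambda M^2-\lambda H^2-\kappa E.$$

*The eigenvalues.* We have $F(j)=-2\kappa E(j)<0$ for $1\le j\le m$. For small $\delta$, also $F(j+\frac12)>0$ for $0\le j\le m$. Further, $F(0)<0$ for even $n$, and $F(a)=0$ for odd $n$. So we can choose a zero of $F$ in each interval $(j,j+1)$, $0\le j\le m$, the first being $a$ when $n$ is odd. If $\nu=0$, put $\Theta=1$.

If $\nu=1$, then $m\ge2$, and $H$ has a zero $\theta\in(1,2)$. Put $\Theta=\lambda-\theta$. For small $\delta$,

$$F(\theta)=\theta M(\theta)^2-\kappa E(\theta)>0.$$

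For even $n$ this holds because $\theta$ does not depend on $\delta$. For odd $n$, the bound on $H_0'$ gives $\theta-1\ge\sqrt\delta/C$ and $2-\theta\ge1/C$. Hence $M(\theta)^2\ge(\theta-1)^2/C$, whereas $\kappa E(\theta)=O(\delta(\theta-1))$. We therefore choose two zeros of $F$ in $(1,2)$ instead of one, with $\theta$ between them.

In both cases we have $r$ zeros $\lambda_1<\dots<\lambda_r$ of $F$. Let $Q=\prod_j(\lambda-\lambda_j)$ and $P=\lambda\Theta M$. The zeros of $P$ and $Q$ alternate, beginning with the zero $0$ of $P$. As in the usual inverse problem for rank-one updates [8], it follows that

$$\frac PQ=1+\sum_{j=1}^r\frac{\pi_j}{\lambda-\lambda_j},\qquad\pi_j=\frac{P(\lambda_j)}{Q'(\lambda_j)}>0.$$

Put $h_j=H(\lambda_j)/M(\lambda_j)$. Since $F(\lambda_j)=0$ and $E(\lambda_j)\ge0$, we have $|h_j|\le1$. For odd $n$ we have $|h_1|=1$.

*The matrices.* Split $\mathbb R^n$ into $r$ orthogonal planes, the first being replaced by a line if $n$ is odd. On the $j$th summand, let $A=\lambda_jI$ and let $U$ be a rotation through an angle with cosine $h_j$. On the line, let $U=h_1$. Let the $j$th component of $y$ have length $\sqrt{\pi_j}$. Since $P(0)=0$, we have $y^TA^{-1}y=1$. Put

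$$g=U^{-1}\Theta(A)^{-1}y,$$

to be normalized at the end.

*Verification.* Write $[u,v]=u^T(\lambda I-A)^{-1}v$. By the choice of $H_0$, the quotient $N=(\lambda H^2-\kappa E)/M$ is a polynomial of degree less than $r$. Comparing residues gives

$$1+[y,y]=\frac{\lambda\Theta M}{Q},\quad[Uy,y]=\frac{\lambda\Theta H}{Q},\quad[y,g]=\frac{\lambda H}{Q},\quad[Uy,g]=\frac NQ. \tag{4.2}$$

For the last identity, the residue at $\lambda_j$ is $\pi_j(2h_j^2-1)/\Theta(\lambda_j)$. This equals $N(\lambda_j)/Q'(\lambda_j)$ because $F(\lambda_j)=0$. The Sherman–Morrison formula now yields

$$(Uy)^T(\lambda I-\hat A)^{-1}g=[Uy,g]-\frac{[Uy,y][y,g]}{1+[y,y]}=-\frac{\kappa E}{MQ}.$$

The right side is asymptotic to $-\kappa\lambda^{-\ell}$ at infinity. Thus

$$(Uy)^T\hat A^jg=0\quad(0\le j\le\ell-2),\qquad(Uy)^T\hat A^{\ell-1}g\ne0. \tag{4.3}$$

So the matrix $\big((Uy)^T\hat A^{i+j}g\big)_{0\le i,j<\ell}$ is nonsingular, and $g,\dots,\hat A^{\ell-1}g$ are independent.

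Setting $\lambda=0$ in (4.2) shows that $g$ and $Uy$ are orthogonal to the null vector $d$ of $\hat A$. If $\nu=1$, set also $\lambda=\theta$. This shows that $Ug=(A-\theta I)^{-1}y$ is orthogonal to $g$ and $Uy$, and that $y^TUg=1$. Hence $\hat AUg=\theta Ug$. In either case, $g$ and $Uy$ lie in the orthogonal complement of $1+\nu$ eigenvectors of $\hat A$, which is invariant and has dimension $\ell$. With (4.3), this proves properties 1 and 2.

By (4.2), $y^TUy$ is the leading coefficient of $H$ when $m\ge1$. This proves property 3. □

We fix $A$, $U$ and $z^*=(y^*,g^*)$, and put $d^*=A^{-1}y^*$. For $z$ near $z^*$, the vectors $q_1,\dots,q_\ell$ depend smoothly on $z$. If $\nu=1$, define $q_{\ell+1}$ as the unit vector near $Ug^*$ that is orthogonal to $d,q_1,\dots,q_\ell$, and put

$$\eta(z)=q_{\ell+1}^T\hat Aq_\ell.$$

Then $\eta(z^*)=0$. If $\nu=0$, the product $\eta q_{\ell+1}$ is read as zero.

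Consider $\ell$ steps of (1.3), without restart, on a quadratic function with Hessian $A$. Let the first gradient be $g$, let the restart direction be $d$, and use $y+w$ in place of $y_t$. Denote the last step by $s$, and the gradients before and after it by $g^-$ and $g^+$. These vectors are smooth in $(z,w)$ near $(z^*,0)$, because the first $\ell$ directions are nonzero. By Lemma 2.3,

$$g^-=G\big(q_\ell+O(\|w\|)\big),\qquad 
g^+=-\alpha G\big(\eta q_{\ell+1}-\Lambda w+O(\|w\|^2)\big),\qquad As=g^+-g^-. \tag{4.4}$$

Here $G\ne0$, the last steplength $\alpha>0$ for $w=0$, and the matrix $\Lambda$ are smooth functions of $z$.

If $w=\omega q_\ell$, the first $\ell-1$ steps do not depend on $\omega$, and the last direction gains the term $\omega Gd$. Since $d$ is orthogonal to $g^-$ and conjugate to the unperturbed direction, the steplength changes by only $O(\omega^2)$. Therefore

$$\Lambda q_\ell=y. \tag{4.5}$$

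We next describe the state that follows a cycle. Let the lines spanned by $s$ and $v$ be near those spanned by $Ud^*$ and $Ug^*$. There are unique numbers $\sigma',\rho'$ and a unique state $z'=(y',g')$ near $z^*$ such that

$$s=\sigma'UA^{-1}y',\qquad v-\frac{v^Ts}{s^Ts}\,s=\rho'Ug'. \tag{4.6}$$

Write $z'=Z(s,v)$. This is a smooth function of the two lines. Define

$$\Phi(z)=\begin{cases}Z(A^{-1}q_\ell,\ y),&\nu=0,\\[2pt] Z\big(A^{-1}(q_\ell+\alpha\eta q_{\ell+1}),\ q_{\ell+1}\big),&\nu=1.\end{cases}$$

In both cases the two arguments are orthogonal. For $\nu=1$, the reason is that the first is parallel to the unperturbed step $s$, which lies in the span of $d,q_1,\dots,q_\ell$.

**Lemma 4.4** *The map $\Phi$ fixes $z^*$ and is a local diffeomorphism there.*

**Proof** The first claim follows from Lemma 4.3. For the second, it suffices to find a smooth left inverse. The state $\Phi(z)$ determines the line of $b=q_\ell+\alpha\eta q_{\ell+1}$. It also determines the line of $y$ if $\nu=0$, and that of $q_{\ell+1}$ if $\nu=1$.

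The matrix $\hat A$ is tridiagonal in the basis $q_1,\dots,q_{n-1}$ of $d^\perp$. For $\nu=1$ this gives

$$Aq_{\ell+1}\in(y^Tq_{\ell+1})\,y+\operatorname{span}\{b,q_{\ell+1}\},\qquad y^Tq_{\ell+1}\ne0.$$

The vector $y$ is $A^{-1}$-orthogonal to this span. So its line is recovered by taking the $A^{-1}$-orthogonal component of $Aq_{\ell+1}$.

In both cases we now know $d$ and $\hat A$. The $n-1$ vectors $d,b,\hat Ab,\dots,\hat A^{\ell-2}b$, including also $q_{\ell+1}$ if $\nu=1$, are independent. Their orthogonal complement is the line of $g$. All these operations are smooth. □

The last lemma lets us enter a prescribed cycle from the standard start $d_1=-g_1$. Note that (1.3) depends on the restart vectors $d_t$ and $y_t$ only through the lines they span.

**Lemma 4.5** *Let $f_0$ satisfy Assumption 2.1 and equal a quadratic function $Q_0$ outside a bounded set. Suppose that $\bar g=\nabla f_0(\bar x)$ is orthogonal to $d$, that $d^T\bar y>0$, and that $\bar y$ is not parallel to $d$.*

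*Then there are a function $f$ satisfying Assumption 2.1 and a point $x_1$ from which both algorithms reach $x_{n+1}=\bar x$ and restart, with $d_n$ parallel to $d$ and $y_n$ parallel to $\bar y$. The difference $f-f_0$ is $C^\infty$ and can be made to vanish on any given ball.*

**Proof** For large $Y$ put $g_n=\bar g-Y\bar y$. Let $d_n$ be the positive multiple of $d$ with $g_n^Td_n=-\|g_n\|^2$. Then $d_n+g_n$ is nonzero and orthogonal to $g_n$. So we can choose an orthogonal basis $g_1,\dots,g_{n-1}$ of $g_n^\perp$, with equal lengths, such that

$$d_i=-\|g_i\|^2\sum_{j\le i}\frac{g_j}{\|g_j\|^2}$$

holds for $i=n$. Use this formula to define $d_i$ for $i<n$. Let $\alpha_i=1$ for $i<n$ and $\alpha_nd_n=Yd$. Define $x_n,\dots,x_1$ backwards from $x_{n+1}=\bar x$ by (1.2).

Define $A_1$ by $\alpha_iA_1d_i=g_{i+1}-g_i$ for $i<n$ and $\alpha_nA_1d_n=-g_n$. Then $d_j^TA_1d_i=\delta_{ij}\|g_i\|^2/\alpha_i$, so $A_1$ is symmetric and positive definite. The function $Q_1(x)=\frac12(x-\bar x)^TA_1(x-\bar x)$ has gradient $g_i$ at $x_i$ for $i\le n$. As $Y\to\infty$, we have $\|g_i\|\asymp Y$ and $\alpha_n\asymp1$. Thus $A_1$ and $A_1^{-1}$ stay bounded, and $\|x_i-\bar x\|\asymp Y$.

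Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 0 below $1/3$ and to 1 above $2/3$. Put

$$f=f_0+\vartheta\Big(\frac{\log\|x-\bar x\|}{\log Y}\Big)(Q_1-Q_0).$$

In the transition region, $\nabla^2f$ is a convex combination of $\nabla^2Q_0$ and $A_1$, plus $O(1/\log Y)$. So Assumption 2.1 holds for large $Y$.

The gradients $g_1,\dots,g_n$ are orthogonal. Hence (1.3) produces $d_1,\dots,d_n$, and $t$ remains 1. Each $x_{i+1}$ is stationary along $d_i$, so it is the line minimizer. At $k=n+1$, (R1) holds and $y_n=Y\bar y$. □

**Proof of Theorem 4.1** Take $\nu=1$.

*Step 1: linearization.* In this step all quantities are evaluated at $z^*$. Let $J=\Phi'(z^*)$, and define a linear map $W$ by

$$Ww=\frac{d}{d\varepsilon}Z\big(A^{-1}q_\ell,\ q_{\ell+1}-\varepsilon\Lambda w\big)\Big|_{\varepsilon=0}.$$

The two arguments of $Z$ are orthogonal, as is seen by differentiating $s^Tg^+=0$ with respect to $w$ in (4.4).

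Let $\chi(z)=y^Tg/\|y\|$. For orthogonal $s$ and $v$, the value $\chi(Z(s,v))$ is the cosine of the angle between $As$ and $v$, up to a locally constant sign. Hence $\chi'J=\pm\alpha\eta'$ and $\chi'Ww=\mp q_\ell^T\Lambda w$, so

$$-\eta'J^{-1}Ww=q_\ell^T\Lambda w/\alpha. \tag{4.7}$$

By (4.5) and Lemma 4.3, this is nonzero for $w=q_\ell$. In particular $\eta'\ne0$. We use coordinates on the manifold of states in which $z^*=0$ and $\eta$ is the first coordinate.

*Step 2: the function.* For a symmetric trilinear form $T$, let $T[x,x]$ denote the vector representing $T[x,x,\cdot]$. For $p\ge0$ put

$$w_p=-\tfrac12U^{-p}T[U^pd^*,U^pd^*],\qquad(c_p,e_p)=-J^{-1}Ww_p,$$

where $c_p$ is the first coordinate. By (4.7), $c_p=T[U^pd^*,U^pd^*,U^pv]$ for a fixed $v\ne0$. So $c_p$ is a nonzero linear functional of $T$ whose Euclidean norm does not depend on $p$.

Within any fixed ball, the forms with $|c_p|<\varepsilon(p+1)^{-2}$ for some $p$ therefore have measure $O(\varepsilon)$. Thus almost every $T$ satisfies

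$$\big|\log|c_p|\big|=O(\log(p+2)). \tag{4.8}$$

Fix such a $T$. Let $f_0(x)=\frac12x^TAx+\frac16T[x,x,x]$ near 0. Cut off the cubic term smoothly in a ball so small that Assumption 2.1 holds.

*Step 3: one cycle.* Let $z=(y,g)$ be near $z^*$, and let $0<|\rho|\le|\sigma|$ be small. Start a cycle for $f_0$ from the data

$$s_t=\sigma U^pd,\qquad g_{t+1}=\rho U^pg, \tag{4.9}$$

which determine $x_{t+1}$ and $x_t$. Since $y_t=As_t+T[x_{t+1},s_t]-\frac12T[s_t,s_t]$, we have

$$U^{-p}y_t/\sigma=y+\sigma w_p+O(|\sigma|\|z\|+|\rho|).$$

Take $\ell$ steps without restart. After the substitution $x=\rho U^p\tilde x$, the function $f_0/\rho^2$ is the quadratic with Hessian $A$ plus a cubic term of size $O(|\rho|)$. The steps depend smoothly on this term. So (4.4) gives, uniformly in $p$,

$$\begin{aligned}
U^{-p}g^-&=\rho G\,\big(q_\ell+O(|\sigma|)\big),\\
U^{-p}g^+&=-\rho\alpha G\,\big(\eta q_{\ell+1}-\sigma\Lambda(z^*)w_p+O(|\sigma|\|z\|+\sigma^2+|\rho|)\big),\\
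U^{-p}As&=-\rho G\,\big(q_\ell+\alpha\eta q_{\ell+1}+O(|\sigma|)\big).
\end{aligned} \tag{4.10}$$

When $\sigma/\eta$ is small, apply (4.6) to $U^{-p}s$ and $U^{-p}g^+$. This gives the data (4.9) of the next cycle, with $p+1$ in place of $p$:

$$\sigma'=\rho(S_1+o(1)),\qquad\rho'=\rho\eta(S_2+o(1)), \tag{4.11}$$

$$z'=Jz+\frac\sigma\eta Ww_p+O\Big(\|z\|^2+|\sigma|+\frac{\sigma^2}{\eta^2}+\frac{|\sigma|\|z\|+|\rho|}{|\eta|}\Big). \tag{4.12}$$

Here $S_1,S_2$ are nonzero constants, and $o(1)$ tends to zero with $z$ and $\sigma/\eta$.

*Step 4: joining the cycles.* The unknowns are numbers $\xi_p\in[\frac12,2]$ and vectors $u_p$ with $\|u_p\|\le1$, for $p\ge0$. For a large $\tau$, let $|\sigma_0|=e^{-\tau}$ and $|\rho_0|=e^{-\psi\tau}$. Define recursively

$$\eta_p=\epsilon_p\xi_p\sqrt{\sigma_pc_p},\qquad z_p=(\eta_p,\ |\sigma_p|^{0.45}u_p),$$

and let $(z_p',\sigma_{p+1},\rho_{p+1})$ be the result of Step 3 for $(z_p,\sigma_p,\rho_p)$.

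The signs are fixed in advance. Give $\sigma_0$ the sign of $c_0$. By (4.11), we can choose the sign of $\rho_0$ and the signs $\epsilon_p=\pm1$ so that each $\rho_p$ has the sign of $S_1c_{p+1}$. Then $\sigma_pc_p>0$ for all $p$.

While (4.11) applies, (4.8) shows that $a_p=-\log|\sigma_p|$ and $b_p=-\log|\rho_p|$ satisfy

$$a_{p+1}=b_p+O(1),\qquad b_{p+1}=b_p+\tfrac12a_p+O(\log(p+2)).$$

The homogeneous recurrence has eigenvalues $\psi$ and $1-\psi$. Hence

$$a_p=(\tau+O(1))\psi^p,\qquad b_p=(\tau+O(1))\psi^{p+1}, \tag{4.13}$$

with constants independent of $\tau$ and of the unknowns. For large $\tau$ this implies

$$|\rho_p|\le|\sigma_p|^{1.35},\qquad|\sigma_p|^{0.51}\le|\eta_p|\le|\sigma_p|^{0.49}. \tag{4.14}$$

These bounds make (4.11) applicable at index $p$. By induction, the recursion is well defined, and (4.13) and (4.14) hold for all $p$. Also $|\sigma_{p+1}|\le|\sigma_p|^{1.35}$.

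The error in (4.12) is now $O(|\sigma_p|^{0.8})$, and $\|z_{p+1}\|=O(|\sigma_p|^{0.607})$. So we may write

$$J^{-1}(z_p'-z_{p+1})=z_p-\frac{\sigma_p}{\eta_p}(c_p,e_p)-(\Delta_p,\Delta_p'),\qquad\|(\Delta_p,\Delta_p')\|\le|\sigma_p|^{0.6}. \tag{4.15}$$

Consider the map

$$\xi_p\mapsto\Big(1+\frac{\eta_p\Delta_p}{\sigma_pc_p}\Big)^{1/2},\qquad 
u_p\mapsto|\sigma_p|^{-0.45}\Big(\frac{\sigma_p}{\eta_p}e_p+\Delta_p'\Big).$$

By (4.14), these values are $1+O(|\sigma_p|^{0.09})$ and $O(|\sigma_p|^{0.04})$. Each is a continuous function of finitely many unknowns. For large $\tau$, Lemma 2.4 gives a fixed point. There the right side of (4.15) vanishes, so $z_p'=z_{p+1}$ for every $p$.

*Step 5: the restart tests.* In cycle $p$, the gradients $g_{t+1},\dots,g_{t+\ell}$ have norms $\asymp|\rho_p|$. They are orthogonal to each other and to $d_t$ up to relative errors $O(|\sigma_p|)$. So no restart occurs for $t+2\le k\le t+\ell$.

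At $k=t+\ell+1$, relations (4.7), (4.10) and (4.14) give

$$\frac{g_k^Tg_{k-1}}{\|g_k\|^2}=\frac{\sigma_pc_p}{\eta_p^2}(1+o(1))=1+o(1),$$

uniformly in $p$ as $\tau\to\infty$. Thus (R3) holds, and the joined cycles form a run of the Beale–Powell algorithm.

Apply Lemma 4.5 to cycle 0, with $\bar y=y_t/\sigma_0$. This vector is close to $y^*$, and it is not parallel to $d$, because $y^Tq_\ell\ne0=d^Tq_\ell$. We obtain a $C^\infty$ function and a run with $d_1=-g_1$.

Every cycle $p\ge0$ has $n-2$ points, at which $-\log\|x_k-x^*\|=b_p+O(1)$. By (4.13), the order is $\psi^{1/(n-2)}$. If $x_k$ is in cycle $p$, then $x_{k+n}$ is in cycle $p+1$ or $p+2$. Since $\psi^2<2$, (4.13) also gives (4.1) for large $\tau$. □

**Proof of Theorem 4.2** Take $\nu=0$ and coordinates with $z^*=0$. Let $\omega_p=K\exp(-\tau\varphi^p)$, where first $K\ge1$ and then $\tau$ will be chosen large. Then

$$\omega_{p+2}=\omega_{p+1}\omega_p/K,\qquad\omega_{p+1}\le\omega_p^{1.6}.$$

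The unknowns are states $z_p$ with $\|z_p\|\le\omega_p^{1/2}$, for $p\ge0$. Apply (4.4) with $z=z_p$ and $w=\omega_pq_\ell(z_p)$. By (4.5),

$$g^+=\alpha G\omega_p\big(y+O(\omega_p)\big).$$

Let $\sigma'$ be determined from $s$ by (4.6). Put

$$\zeta=\sigma'\omega_{p+1}Uq_\ell(z_{p+1}),\qquad\Delta_p=Z(s,g^++\zeta)-\Phi(z_p).$$

Then $\Delta_p=O(\omega_p+\omega_{p+1}/\omega_p)=O(\omega_p^{0.6})$, and $\Delta_p$ is continuous in $(z_p,z_{p+1})$. By Lemmas 4.4 and 2.4, the map $z_p\mapsto\Phi^{-1}(z_{p+1}-\Delta_p)$ has a fixed point. There $Z(s,g^++\zeta)=z_{p+1}$. Writing $z_{p+1}=(y',g')$, we conclude that

$$\zeta\perp s,\qquad g^++\zeta=\rho'Ug',\qquad As+\zeta=\sigma'U\big(y'+\omega_{p+1}q_\ell(z_{p+1})\big),$$

where $|\rho'|\asymp\omega_p$. Thus adding $\zeta$ to the gradient at the end of the cycle preserves the line search condition. It also produces exactly the data of the next cycle, up to scaling and the factor $U$.

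We join these cycles. Cycle $p$ starts with gradient $\rho_pU^pg(z_p)$, where $\rho_0=1$. At its $n-1$ points the gradient is $A(x-x_p^*)$, where $x_{p+1}^*=x_p^*-A^{-1}\zeta_p$ and $\zeta_p=\rho_pU^p\zeta$. With constants independent of $K$,

$$|\rho_{p+1}|\asymp\omega_p|\rho_p|,\qquad\|\zeta_p\|\asymp\omega_{p+1}|\rho_p|. \tag{4.16}$$

The centres $x_p^*$ converge to a point $x^*$. The points of cycle $p$ lie at distances between $c|\rho_p|$ and $C|\rho_p|$ from $x^*$, for some $c>0$.

Let $\vartheta_0$ be smooth, equal to 1 on the ball of radius $1/2$ and to 0 outside the unit ball. Put

$$f_0(x)=\tfrac12(x-x_0^*)^TA(x-x_0^*)+\sum_{p\ge0}\vartheta_0\Big(\frac{x-x^*}{c|\rho_p|}\Big)\zeta_p^T(x-x^*).$$

This function has the required gradient at every iterate. The $p$th term of the sum has second derivatives $O(\omega_{p+1})$ and third derivatives $O(\omega_{p+1}/|\rho_p|)$. By (4.16), the last ratio is multiplied by $O(1/K)$ when $p$ increases by one. So for large $K$ and $\tau$, the function $f_0$ is $C^3$ and satisfies Assumption 2.1.

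Within a cycle, the gradients are exactly orthogonal to each other and to $d_t$. Hence both algorithms restart precisely when (R1) holds. Lemma 4.5 supplies the start, since $\bar y=y+\omega_0q_\ell$ has $\bar y^Tq_\ell\ne0$ by property 3 of Lemma 4.3. Finally, (4.16) gives $-\log|\rho_p|\asymp\varphi^p$ for large $p$, so the order is $\varphi^{1/(n-1)}$. □

## 5. Some discussions

For exact line searches, we have determined the worst-case order of Beale's algorithm in every dimension. We have done so for the Beale–Powell algorithm except when $n=4,5,6$, where only the bounds in the table are proved. For large $n$, the example of Theorem 4.1 needs asymptotically about $\log2/\log\psi\approx2.22$ times as many iterations as (1.4) guarantees for a given accuracy.

The loss is not due to Powell's constants. The proofs are unchanged if 0.2 in (R3) is replaced by any number in $(0,1)$, and if 0.8 and 1.2 are replaced by any positive numbers below and above 1. Nor is it due to limited smoothness, since almost every cubic term serves in Theorem 4.1. The Hessian and the starting point in that theorem are special, however. We make no claim about typical runs, inexact line searches or rounding errors.

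Dai and Yuan [4] close by suggesting that suitable restart criteria could lead to more efficient three-term methods. Lemma 3.1 gives a concrete rule for such criteria: near the solution, they should fire only when the gradient has fallen by a factor comparable to the relative error in $y_t$. Conditions (R1), (R2) and (3.6) have this property, whereas (R3) does not. With (3.6) and the fresh difference (3.7), the three-term method squares its error within every $n-1$ line searches.
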